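# The Number of Pools Needed under Multiplicative LogNormal Noise: Equal and Unequal Portions in Pooled RT-PCR Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In pooled RT-PCR testing, the viral loads of $p$ samples, at most $s$ of them infected, are inferred from readings on $n<p$ mixtures. Each reading carries multiplicative lognormal noise of level $\kappa$. Existing performance bounds for the LASSO in this model assume that samples are mixed in equal portions, and they require at least of order $s\ln p$ pools however small $\kappa$ is. We ask how many pools a precise machine saves, and how many more are saved by unequal portions. We answer both questions with the sharp constant, over all one-round designs and all estimators, for arbitrary unknown loads.

Let $\varepsilon$ be the target relative error, with $1\ll\varepsilon/\kappa\le s$ and $\varepsilon/\kappa=p^{o(1)}$. If a pool may use $r$ different pipetting volumes, the necessary and sufficient number of pools is asymptotically

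$$\frac{1-\varepsilon^2}{1-2^{-r}}\cdot\frac{s\ln(p/s)}{\ln(\varepsilon/\kappa)}.$$

Equal portions therefore waste half of the precision of the machine, and each further volume halves the waste. If the volumes must stay within a bounded ratio, $1-2^{-r}$ is replaced by $r/(r+1)$. Both laws are cases of one formula, which covers every dilution range.

## 1. Introduction

Pooling lets a laboratory screen many samples with few RT-PCR reactions. Since the machine reports a cycle threshold, a single round of pooled tests can also reveal the individual viral loads, by means of compressed sensing [2]. An additive error in the cycle threshold becomes a multiplicative error in the measured load. A heavily loaded pool is thus a noisy one, and strongly infected samples can mask weakly infected ones.

Das, Ninan, Bhaskar and Rajwade [1] proved performance bounds for the LASSO and the weighted LASSO under a linearization of this noise. They work with Bernoulli$(q)$ pooling matrices, setting fractional entries aside because these are harder to pipette, and they observe numerically that lowering $q$ lowers the error. Their guarantee needs $n$ to be at least of order $s\ln p$ at every noise level. Guarantees for non-negative least squares with binary matrices likewise need at least of order $s\ln(p/s)$ rows [3, 4].

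Fewer pools suffice in some related models. In quantitative group testing, all non-zero loads are equal and known, and the noiseless threshold is $2s\ln(p/s)/\ln s$ [5, 6, 7]. With additive Gaussian noise of variance $\sigma^2$, Li, Sangwan, Li and Mazumdar [8] obtain the order $s\ln(p/s)/\ln(1+s/\sigma^2)$. Chaabouni and Gamarnik [9] treat binary signals with sparse Gaussian matrices and additive noise. For unknown real loads without noise, $O(s\ln p/\ln s)$ binary rows suffice [10]. Tropical group testing [11] shows that delays, which act like dilutions, are useful when a reading records only the largest contribution to a pool.

In this paper, we determine the number of pools needed for a given relative error under the exact lognormal model, as a function of the number of pipetting volumes and of their range. There are two main differences from the thresholds in [5–9]:

(*i*) The loads are unknown real numbers of unrestricted dynamic range.

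(*ii*) The noise grows with the contents of the pool, so a larger pool can be less informative.

To our knowledge, the result is new already for binary matrices.

Lastly, we note the origin of the tools. Our lower bound reveals part of the signal and bounds the entropy of counts, as in [12]. Our upper bound uses the Fourier method for concentration functions [13], sample compression [14], and the median estimator from data streams [15]. Packing several integers into one real number with generic coefficients is familiar from interference alignment [16]. Saving tests by ignoring some samples is familiar from partial recovery in group testing [17].

## 2. Theory

### 2.1. Problem Formulation

Let $x^*\in[0,\infty)^p$ have at most $s$ non-zero entries. Let $A_{ji}\ge0$ be the volume of sample $i$ placed in pool $j$, and let $A^j$ be the $j$th row of $A$. The readings are

$$y_j=(A^jx^*)\,e^{\kappa w_j},\qquad w_1,\dots,w_n\ \text{independent }\mathcal N(0,1).\tag{1}$$

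This is the model of [1, 2] with $\kappa=\sigma\ln(1+q_a)>0$, where $\sigma$ is the standard deviation of the cycle time and $q_a$ is the amplification factor. We do not linearize it. Rescaling a row only rescales its reading, so normalizing by the total volume of a pool changes nothing.

An **$(r,D)$-scheme** consists of a possibly random matrix $A$, chosen in advance, and an estimator $\hat x$. Each row of $A$ has at most $r$ distinct positive entries, and the ratio of any two of them is at most $D$. Equal portions correspond to $r=1$. The scheme may depend on $p,s,\kappa$ and the target error $\varepsilon$, and the estimator knows all random choices made in the design.

We consider sequences of problems with $p\to\infty$. A scheme is **reliable** if

$$\inf_{x^*}\ \mathbb P\big(\|\hat x-x^*\|_2\le\varepsilon\|x^*\|_2\big)\to1,$$

where the infimum is over all non-negative $s$-sparse vectors. The error criterion is the RRMSE used in [1].

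### 2.2. Estimation methods

Our design has a main block $A$ with $n_1$ rows and readings $y$, and a much smaller binary block $B$ with $n_2$ rows and readings $y'$. Both blocks are tested in the same round. The estimator has two parameters, $C$ and $\eta$, which are specified in Section 2.3.

First, we compute a coarse estimate $x'$. It is a sparsest non-negative vector such that

$$|A^jx'-y_j|\le C\kappa\,y_j\quad\text{for at least }(1-\eta)n_1\text{ indices }j.\tag{2}$$

If there is no such vector, we put $x'=0$.

Second, we correct every coordinate by a median of residuals:

$$\tilde x_i=x'_i+\operatorname{median}\{y'_j-B^jx':B_{ji}=1\}.\tag{3}$$

The median of an empty list is $0$. The final estimate $\hat x$ keeps the $s$ largest entries of $\tilde x$ and sets the others to zero.

### 2.3. Assumptions and Pooling Volumes

Here we describe the design and state the two basic bounds. Full proofs are in the Supplemental Material. The integer $r\ge1$ and the numbers $\theta,\varepsilon_0\in(0,1)$ are fixed, while $s,\kappa,\varepsilon,D$ may vary with $p$. We assume:

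- **A1.** $s\to\infty$ and $s\le p^\theta$.
- **A2.** $\varepsilon\le\varepsilon_0$ and $\varepsilon/\kappa\to\infty$.
- **A3.** $2\le D\le\infty$.

#### 2.3.1. The information in one pool

Put $G:=\ln(\varepsilon/\kappa)$. For $b\ge0$ and $k=1,\dots,r$, define

$$u_k(b):=\min\Big\{2^{k-1}b,\ \ b+\tfrac12\ln D,\ \ \tfrac12\ln s\Big\}.$$

The two quantities that govern the problem are

$$C:=\max_{b\ge0}\ \min\Big\{G-b,\ \sum_{k=1}^r u_k(b)\Big\},\qquad n_*:=\frac{(1-\varepsilon^2)\,s\ln(p/s)}{C}.\tag{4}$$

From now on, $b$ denotes the unique solution of $b+\sum_ku_k(b)=G$, and $u_k:=u_k(b)$. The maximum in (4) is attained there, so $C=G-b=\sum_ku_k$.

#### 2.3.2. The pooling matrix

Fix $\delta\in(0,1]$ and set

$$\lambda_k:=e^{2u_k},\qquad N:=s+\frac{s\ln(p/s)}C,\qquad n_1:=\lceil(1+\delta/2)N\rceil,\qquad \eta:=\frac{\delta}{12}.$$

The entries of $A$ are independent. Each equals $v_k$ with probability $q_k:=\lambda_k/(2rs)$, for $k=1,\dots,r$, and is zero otherwise. The volumes $v_k\in[1/\lambda_k,4/\lambda_k]$ are supplied by Lemma S3.

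The block $B$ is a Bernoulli$(C^2/s)$ matrix with $n_2:=\lceil16s\ln p/C^2\rceil$ rows. It can be pipetted with volume $v_1$, so the same $r$ volumes serve for every pool.

**Proposition 1. Lower bound for all schemes.** *Under A1–A3, every reliable $(r,D)$-scheme has*

$$n\ge(1-o(1))\,n_*.$$

*If $\varepsilon\to0$, it also has $n\ge(1-o(1))s$.*

**Proposition 2. Accuracy of every load.** *Assume A1–A3, and build the scheme above for the target $\varepsilon/C^5$ in place of $\varepsilon$. For large $p$, it is an $(r,D)$-scheme with at most $(1+\delta)N$ pools. There is a constant $K$ such that, with probability $1-o(1)$ uniformly in $x^*$,*

$$|\hat x_i-x^*_i|\le\frac{\varepsilon\|x^*\|_1}{2s}+K\kappa x_i^*\quad\text{for all }i.\tag{5}$$

*In particular, the scheme is reliable.*

**Comments on Propositions 1 and 2:**

1. The form of $C$ has a simple interpretation. In an equal-portion pool with about $\ell$ infected samples, the number of infected samples carries $\frac12\ln\ell$ nats. Loads that are $\varepsilon$ times the typical load make the reading fluctuate by a relative amount $\varepsilon/\sqrt\ell$, so at most $G-\frac12\ln\ell$ nats about them survive the noise. The best compromise is $\ell=\varepsilon/\kappa$. The leading half of the useful digits then records only the mean.

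2. A smaller group of samples, added in a larger volume, can write its own count into those leading digits. It wastes half of them in turn. Repeating this gives the doubling $2^{k-1}b$ in $u_k$. The other two terms of $u_k$ express the limits on dilution and on the number of infected samples.

3. When $\varepsilon\to0$, the two propositions determine the number of pools within a factor $2+o(1)$ under A1–A3 alone.

### 2.4. Performance Bounds

The constant is sharp whenever the number of pools per infected sample tends to infinity. This is the content of one more assumption:

- **A4.** $C=o(\ln p)$.

It holds if $\varepsilon/\kappa=p^{o(1)}$. It also holds at every noise level if $s=p^{o(1)}$. The following is our main result.

**Proposition 3. Sharp number of pools.** *Assume A1–A4 and fix $\delta>0$. There is a reliable $(r,D)$-scheme with at most $(1+\delta)n_*$ pools, and there is none with at most $(1-\delta)n_*$ pools. In particular:*

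*(a) With equal portions,*

$$n_*=\frac{2(1-\varepsilon^2)\,s\ln(p/s)}{\ln\min\{s,\ \varepsilon/\kappa\}}.$$

*(b) With $r$ volumes and $\varepsilon/\kappa\le\min\{s,D\}$,*

$$n_*=\frac{1-\varepsilon^2}{1-2^{-r}}\cdot\frac{s\ln(p/s)}{\ln(\varepsilon/\kappa)}.$$

*(c) With $r$ volumes, $\varepsilon/\kappa\le s$ and $D$ bounded,*

$$n_*\sim\frac{r+1}{r}\cdot\frac{(1-\varepsilon^2)\,s\ln(p/s)}{\ln(\varepsilon/\kappa)}.$$

**Proposition 4. Arbitrary fractional entries.** *Assume A1 and A2 with $\varepsilon$ fixed. Allow each row any number of distinct positive entries, with ratios at most $D\ge2$, where $\ln\ln(2D)=o(G)$. Then every reliable scheme has*

$$n\ge(1-o(1))\,\frac{(1-\varepsilon^2)\,s\ln(p/s)}{\ln(\varepsilon/\kappa)}.$$

*If also $\varepsilon/\kappa\le s$ and $G=o(\ln p)$, this bound is attained within any fixed factor $1+\delta$.*

**Comments on Propositions 3 and 4:**

1. In the last regime, the convenience of equal portions costs asymptotically a factor of exactly two in the number of pools.

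2. Part (a) can be read as an error bound for a given number of pools. Let $L:=s\ln(p/s)/n\to\infty$ with $L=o(\ln p)$. Suppose that $(2+c)L\le\min\{\ln s,\ln(1/\kappa)\}$ for a fixed $c>0$. Applying (a) with $\varepsilon=\kappa e^{(2\pm\delta)L}$ shows that the smallest RRMSE reliably attainable with binary matrices is
$$\kappa\,(p/s)^{(2+o(1))s/n}.$$

3. The proof also identifies the right density. By Lemma S1, a binary pool containing a fraction $q\ge1/s$ of the samples carries at most $\min\{t,(G-t)_+\}+O(1)$ nats, where $t=\frac12\ln(qs)$. Such pools can attain (a) only if $qs=\min\{s,\varepsilon/\kappa\}^{1+o(1)}$. If $q=1/2$ and $\varepsilon/\kappa\le\sqrt s$, every estimator needs at least of order $s\ln(p/s)$ pools. This is consistent with the advantage of smaller $q$ observed in [1], and it shows that $q$ can also be too small.

4. In case (b), the values $\lambda_r,\lambda_{r-1},\dots$ are $\varepsilon/\kappa$ and its successive square roots. Since $v_k$ is of order $1/\lambda_k$, the $r$ groups contribute comparable amounts of liquid to a pool.

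## 3. Numerical Results

We tabulate the threshold (4). These values are exact evaluations of the formula, not simulations. When $\varepsilon/\kappa\le s$, the term $\frac12\ln s$ in $u_k$ is inactive, and solving for $b$ gives

$$b=\max_{1\le k\le r}\frac{G-\frac12(r-k)\ln D}{2^k+r-k}.$$

The table lists $G/C$, the number of pools relative to the bound of Proposition 4.

| Dilution range $D$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| bounded (limiting value) | 2 | 3/2 | 4/3 | 5/4 |
| $(\varepsilon/\kappa)^{1/4}$ | 2 | 24/17 | 16/13 | 8/7 |
| $(\varepsilon/\kappa)^{1/2}$ | 2 | 4/3 | 20/17 | 12/11 |
| at least $\varepsilon/\kappa$ | 2 | 4/3 | 8/7 | 16/15 |

A second volume saves between a quarter and a third of the pools. Three well-separated volumes do as well as seven volumes of comparable size.

## 4. Conclusion

We have found the asymptotic number of pools needed to estimate arbitrary sparse viral loads under multiplicative lognormal noise, for any fixed number of pipetting volumes and any dilution range.

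The results concern the limit $\varepsilon/\kappa\to\infty$, and lower-order terms may be substantial at laboratory scale. The guarantee holds for each load vector with high probability over the design, as opposed to simultaneously for all vectors. The coarse step (2) is an exhaustive search, and we do not know whether a polynomial-time estimator attains $n_*$. The exact constant when $n$ is proportional to $s$, where A4 fails, is also left open.

---

# Supplemental Material

Section S1 collects preliminaries. Sections S2 and S3 prove Propositions 1 and 2, and Section S4 proves Propositions 3 and 4.

## S1. Preliminaries

We write $x$ for $x^*$ and take $p$ large. The letter $K$ denotes a constant that may change from line to line and depends only on the fixed parameters. All $o(1)$ terms are uniform in $x$.

We use three standard facts about entropy $H$ and mutual information $I$.

- **(F1)** If $M$ is integer-valued, then $H(M)\le\frac12\ln\big(2\pi e(\operatorname{Var}M+\frac1{12})\big)$.
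- **(F2)** If $w\sim\mathcal N(0,1)$ is independent of $X$, then $I(X;X+\kappa w)\le\frac12\ln(1+\operatorname{Var}X/\kappa^2)$.
- **(F3)** (Donsker–Varadhan.) For bounded $f$, we have $I(X;Y)\ge\mathbb Ef(X,Y)-\ln\mathbb Ee^{f(X,Y')}$, where $Y'$ has the law of $Y$ and is independent of $X$.

We also use four elementary properties.

- **(P1)** $\frac12\min\{G,\ln s\}\le C\le\min\{G,\frac r2\ln s\}$. For the lower bound, evaluate (4) at $G/2$. In particular, $C\to\infty$.
- **(P2)** By (4), changing $G$ by $\Delta$ changes $C$ by at most $|\Delta|$, and changing $\ln s$ by $\Delta$ changes $C$ by at most $r|\Delta|/2$.
- **(P3)** $u_k\le b+\sum_{l<k}u_l$. Indeed, if $u_l=2^{l-1}b$ for all $l<k$, the right side is $2^{k-1}b$. Otherwise some $u_l$ with $l<k$ equals $\min\{b+\frac12\ln D,\frac12\ln s\}$, which is at least $u_k$.
- **(P4)** $\mathbb E|e^{\pm\kappa w}-1|\le\kappa\,\mathbb E[|w|e^{|w|}]\le K\kappa$, since $\kappa\le1$.

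## S2. Proof of Proposition 1

Fix $\alpha\in(0,0.1]$ with $\varepsilon_0^2+8\alpha<1$. Draw all coordinates of $\xi,\zeta\in\{0,1\}^p$ independently, with

$$\mathbb P(\xi_i=1)=\frac{\alpha s}p,\qquad\mathbb P(\zeta_i=1)=\frac{(1-2\alpha)s}p,$$

and put $x=\xi+\varepsilon\zeta$. The few strong infections $\xi$ will be revealed to the estimator. They still add to the noise.

### S2.1. Bounding the information in one pool

Fix a row $a$ of an $(r,D)$-scheme. Suppose that it takes the positive value $v_k$ on a set $E_k$, for $k=1,\dots,r$, and is zero elsewhere. We call the disjoint sets $E_k$ groups, and we allow empty ones. Put $\ell_k:=|E_k|s/p$ and $t_k:=\frac12\ln\max\{1,\ell_k\}$. Order the groups so that $\ell_1\le\dots\le\ell_r$.

**Lemma S1.** *Let $y$ be the reading of this pool. Up to an additive constant depending only on $r$ and $\alpha$, the information $I(\zeta;y\mid\xi)$ is at most each of*

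$$\text{(i) }\sum_{l=1}^rt_l,\qquad\text{(ii) }\sum_{l<k}t_l+(G-t_k)_+\ \ (1\le k\le r),\qquad\text{(iii) }\big(G+\tfrac12\ln D-t_r\big)_+.$$

*Consequently, $I(\zeta;y\mid\xi)\le C+K$.*

*Proof.* The counts $Z_k:=\sum_{i\in E_k}\zeta_i$ are independent of each other and of $\xi$. They satisfy $\operatorname{Var}Z_k\le\ell_k$, so $H(Z_k)\le t_k+2$ by (F1).

Call group $k$ *masked* if $\ell_k\ge1$ and $\sum_{i\in E_k}\xi_i\ge\alpha\ell_k/2$. If $\ell_k\ge1$, the Chernoff bound shows that the group is unmasked with probability at most $e^{-\alpha\ell_k/8}$. Hence, for every group,

$$\mathbb P(k\text{ is unmasked})\,(t_k+2)\le K.\tag{S1}$$

Condition on a value of $\xi$, write $I_\xi$ for the resulting mutual information between $\zeta$ and $y$, and put $m:=\langle a,\xi\rangle$. Every masked group satisfies

$$v_k\ell_k\le2m/\alpha.\tag{S2}$$

For any set $F$ of masked groups, we claim that

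$$I_\xi\le\sum_{l\notin F}(t_l+2)+\frac12\ln\Big(1+e^{2G}\sum_{l\in F}\frac{v_l^2\ell_l}{m^2}\Big),\tag{S3}$$

where the last term is zero if $F$ is empty.

To see this, note that $y$ depends on $\zeta$ only through the counts, and apply the chain rule. The counts outside $F$ contribute at most their entropy. If $F\neq\emptyset$, then given those counts,

$$\ln y=\ln\Big(m'+\varepsilon\sum_{l\in F}v_lZ_l\Big)+\kappa w$$

for a constant $m'\ge m>0$. The logarithm is $(1/m)$-Lipschitz on $[m,\infty)$. The first term on the right therefore has variance at most $\varepsilon^2\sum_{l\in F}v_l^2\ell_l/m^2$, and (F2) gives (S3).

We now choose $F$ in three ways and average over $\xi$.

- For (i), take $F=\emptyset$.
- For (ii), let $F$ consist of the masked groups $l\ge k$. For these, (S2) gives $v_l^2\ell_l/m^2\le4/(\alpha^2\ell_l)\le4\alpha^{-2}e^{-2t_k}$. The unmasked groups $l\ge k$ contribute at most $K$ on average, by (S1).
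- For (iii), we may assume $D<\infty$. If group $r$ is unmasked, take $F=\emptyset$. Then $I_\xi\le r(t_r+2)$, which contributes at most $K$ on average. If group $r$ is masked, let $F$ consist of all masked groups. For $l\in F$, two applications of (S2) give
$$\frac{v_l^2\ell_l}{m^2}\le\frac2\alpha\cdot\frac{Dv_r}m\le\frac{4D}{\alpha^2}e^{-2t_r}.$$
The unmasked groups are again handled by (S1).

It remains to show that one of the three expressions is at most $C$. If $t_k\le u_k$ for all $k$, then (i) is. Otherwise let $k$ be the first index with $t_k>u_k$. Since $t_k\le\frac12\ln s$, only two cases are possible.

- If $u_k=b+\frac12\ln D$, then $t_r\ge t_k>u_k$, so (iii) is at most $G-b=C$.
- If $u_k=2^{k-1}b$, then $\sum_{l<k}t_l\le\min\{C,(2^{k-1}-1)b\}$. So (ii) is at most $\max\{C,G-b\}=C$. ∎

### S2.2. Bounding the information needed

**Lemma S2.** *Suppose that every row of a reliable scheme satisfies $I(\zeta;y\mid\xi)\le I_0$. Then*

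$$nI_0\ge(1-\varepsilon^2-8\alpha-o(1))\,s\ln(p/s).$$

*Proof.* By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,

$$\|\xi\|_1\le\tfrac32\alpha s,\qquad(1-3\alpha)s\le\|\zeta\|_1\le(1-\tfrac32\alpha)s,\qquad\langle\xi,\zeta\rangle\le\tfrac14\alpha s.$$

On this event $x$ is $s$-sparse and $\|x\|_2^2\le(\varepsilon^2+2\alpha)s$. Put $\hat\zeta:=(\hat x-\xi)/\varepsilon$. By reliability, with probability $1-o(1)$ we have in addition

$$\|\hat\zeta-\zeta\|_2^2\le(\varepsilon^2+2\alpha)s,\qquad\text{and hence}\qquad\|\hat\zeta\|_2\le2\sqrt s.$$

Let $\mathcal L:=\{i:\hat\zeta_i\ge\alpha\}$ if this set has at most $4s/\alpha^2$ elements, and let $\mathcal L:=\emptyset$ otherwise. On the event above, the first case holds. Each $i\notin\mathcal L$ with $\zeta_i=1$ then contributes at least $(1-\alpha)^2$ to $\|\hat\zeta-\zeta\|_2^2$. Since $(1-\alpha)^{-2}\le1+3\alpha$, on that event

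$$\sum_{i\in\mathcal L}\zeta_i\ge(1-\varepsilon^2-8\alpha)s.$$

Apply (F3) with $f(\zeta,\mathcal L)=\ln(p/s)\sum_{i\in\mathcal L}\zeta_i$. For a fixed set $\mathcal L$, we have $\mathbb Ee^f\le2^{|\mathcal L|}$. Therefore

$$I(\zeta;\mathcal L)\ge(1-\varepsilon^2-8\alpha-o(1))\,s\ln(p/s)-4s/\alpha^2.$$

The last term is $o(s\ln(p/s))$ by A1.

Let $\Omega$ denote the randomness of the scheme. The pair $(\xi,\Omega)$ is independent of $\zeta$, and the readings are independent given $(\zeta,\xi,\Omega)$. Hence

$$I(\zeta;\mathcal L)\le I(\zeta;y_1,\dots,y_n\mid\xi,\Omega)\le\sum_jI(\zeta;y_j\mid\xi,\Omega)\le nI_0.\qquad∎$$

The first claim of Proposition 1 follows by taking $I_0=C+K=(1+o(1))C$ and then letting $\alpha\downarrow0$.

For the second claim, take $x$ uniform on $[0,1]^s\times\{0\}^{p-s}$, and fix $\Omega$ and the noise. Then $\hat x$ depends on $x$ only through its orthogonal projection onto a subspace of $\mathbb R^s$ of some dimension $d\le n$. The projections lie in a ball of radius $\sqrt s$. In each fibre, the successfully estimated vectors lie in a ball of radius $\varepsilon\sqrt s$.

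In any dimension, a ball of radius $\sqrt s$ has volume at most $e^{\pi s}$, because $\int e^{-\pi\|z\|_2^2}dz=1$. The success probability is therefore at most $e^{2\pi s}\varepsilon^{s-d}\le e^{2\pi s}\varepsilon^{s-n}$. If $\varepsilon\to0$, reliability forces $n\ge(1-o(1))s$. ∎

## S3. Proof of Proposition 2

We first analyze the scheme built for the target $\varepsilon$ itself. The target is adjusted in Section S3.4.

### S3.1. Choosing the volumes

**Lemma S3.** *There are volumes $v_k\in[1/\lambda_k,4/\lambda_k]$, with all ratios at most $D$, for which a random row $a$ of $A$ has the following property. If $\tau>0$ and $h\in\mathbb R^p$ has at least $s/C^3$ coordinates with $|h_i|\ge e^G\tau$, then*

$$\mathbb P(|\langle a,h\rangle|\le\tau)\le\rho:=KC^{3r}e^{-C}.$$

*Proof.* By scaling, take $\tau=1$. We first bound the probability by a quantity that does not involve $h$, and then choose the volumes.

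Let $\phi$ be the characteristic function of one entry of $a$. An entry is zero with probability at least $1/2$, because $\lambda_k\le s$. For two independent entries $a_1,a_2$, we get

$$|\phi(t)|^2=1-\mathbb E\big[1-\cos t(a_1-a_2)\big]\le1-\sum_kq_k(1-\cos tv_k).$$

Hence, for every $m\ge s/C^3$,

$$|\phi(t)|^m\le\psi(t):=\exp\Big(-\sum_k\mu_k(1-\cos tv_k)\Big),\qquad\mu_k:=\frac{\lambda_k}{4rC^3}.$$

The function $\psi$ is the characteristic function of $W:=\sum_kv_kM_k$. Here the $M_k$ are independent, and each is a difference of two independent Poisson$(\mu_k/2)$ variables.

The function $\chi(z):=(1-|z|/2)_+$ is the characteristic function of a random variable $X$ with a Fejér density. Thus, for any random variable $Y$, the mean $\mathbb E\chi(Y)$ equals the mean of the characteristic function of $Y$ evaluated at $X$.

Let $J:=\{i:|h_i|\ge e^G\}$ and $m:=|J|$. By the arithmetic–geometric mean inequality,

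$$\begin{aligned}
\mathbb P(|\langle a,h\rangle|\le1)&\le2\,\mathbb E\chi(\langle a,h\rangle)\le2\,\mathbb E\prod_{i\in J}|\phi(Xh_i)|\\
&\le\frac2m\sum_{i\in J}\mathbb E\psi(Xh_i)=\frac2m\sum_{i\in J}\mathbb E\chi(h_iW)\le2\,\mathbb P(|W|\le2e^{-G}).
\end{aligned}\tag{S4}$$

Now put $\bar v_k:=\max\{1/\lambda_k,\ 2/(D\lambda_1)\}$, and draw the $v_k$ independently and uniformly from $[\bar v_k,2\bar v_k]$. The definition of $u_k$ gives $\lambda_1\le\lambda_k\le D\lambda_1$. Together with $D\ge2$, this shows that

$$v_k\in[1/\lambda_k,\ 4/\lambda_k]\cap[2/(D\lambda_1),\ 2/\lambda_1].$$

Every outcome therefore satisfies the constraints of the lemma.

By Fourier inversion and the bound $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, every atom of $M_k$ has mass at most $\mu_k^{-1/2}\le KC^{3/2}e^{-u_k}$. Splitting at $|M_k|=\lambda_k$ gives

$$\mathbb E\big[|M_k|^{-1};M_k\ne0\big]\le2\mu_k^{-1/2}(1+\ln\lambda_k)+\lambda_k^{-1}\le KC^{5/2}e^{-u_k}.$$

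Suppose that $M_k$ is the first non-zero variable among $M_1,\dots,M_r$. Condition on all of these variables and on the volumes other than $v_k$. The event $|W|\le2e^{-G}$ confines $v_k$ to an interval of length $4e^{-G}/|M_k|$, and the density of $v_k$ is at most $e^{2u_k}$. Summing over $k$, and adding the case in which all $M_k$ vanish, we obtain

$$\mathbb E_v\,\mathbb P(|W|\le2e^{-G})\le KC^{3r}\Big(e^{-\sum_lu_l}+\sum_{k=1}^re^{-G+u_k-\sum_{l<k}u_l}\Big).$$

By (P3), every exponent on the right is at most $-(G-b)=-C$. Some choice of volumes does at least as well as the average. By (S4), that choice works for all $h$. ∎

### S3.2. Bounding the error of the coarse estimate

**Lemma S4.** *Let $x\ne0$. With probability $1-o(1)$, the vector $x'$ is $s$-sparse, and fewer than $s/C^3$ indices satisfy $|x'_i-x_i|\ge2C^2\varepsilon\|x\|_1/s$.*

*Proof.* The argument covers every admissible choice of $x'$, so we may normalize $\|x\|_1=s$. Then $\mathbb EA^jx=s\sum_kq_kv_k\le2$.

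Call row $j$ *typical* if $y_j\le C$ and $|A^jx-y_j|\le C\kappa y_j$. By (P4) and Markov's inequality, a row is atypical with probability at most $K/C$. So with probability $1-o(1)$, at most $\eta n_1$ rows are atypical.

On that event $x$ satisfies (2), so $x'$ is $s$-sparse and satisfies (2) as well. It follows that

$$|A^j(x'-x)|\le\tau:=2C^2\kappa\quad\text{for all }j\in R,\tag{S5}$$

where $R$ is some set of rows with $|R|\ge(1-2\eta)n_1\ge(1+\delta/4)N>s$.

Call a vector $z$ *far* if at least $s/C^3$ indices satisfy $|z_i-x_i|\ge e^G\tau=2C^2\varepsilon$. We show that, with probability $1-o(1)$, no far $s$-sparse vector satisfies (S5) for any such $R$.

Fix a set $T$ of $s$ indices. Fix also a sign vector $\omega\in\{0,\pm1\}^{T\cup\operatorname{supp}x}$ with at least $s/C^3$ non-zero entries. Define the polyhedron

$$P:=\{z:\operatorname{supp}z\subseteq T,\ \ \omega_i(z_i-x_i)\ge e^G\tau\text{ whenever }\omega_i\ne0\}.$$

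All points of $P$ are far. There are at most $\binom ps3^{2s}$ such polyhedra, and they cover all far $s$-sparse vectors.

For a set $Q$ of rows, let $z(Q)$ be the unique point of least Euclidean norm in

$$P\cap\{z:|A^j(z-x)|\le\tau\text{ for all }j\in Q\},$$

whenever this set is non-empty.

If $z(R)$ exists, then $z(R)=z(Q)$ for some $Q\subseteq R$ with $|Q|=s$. Indeed, the optimality conditions in $\mathbb R^T$ express $-z(R)$ as a non-negative combination of outer normals of active constraints. By Carathéodory's theorem for cones, at most $s$ normals are needed. The same point is then optimal for any subset of $R$ that contains the corresponding rows.

For fixed $(T,\omega,Q,R)$, the point $z(Q)$ depends only on the rows in $Q$, and it is far. By Lemma S3 and independence of the rows, the probability that it exists and satisfies the constraints in $R\setminus Q$ is at most $\rho^{|R|-s}$. There are at most $3^{n_1}$ pairs $Q\subseteq R$. The logarithm of the union bound is therefore at most

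$$s\ln\frac{ep}s+(2s+n_1)\ln3-\Big(\big(1+\tfrac\delta4\big)N-s\Big)(C-K\ln C).$$

Since $C(N-s)=s\ln(p/s)$, this equals $-\frac\delta4CN+O(N\ln C)$, which tends to $-\infty$. ∎

### S3.3. Bounding the error of the median correction

**Lemma S5.** *Let $x'$ be fixed. Suppose that $\sum_{l\notin J}|x_l-x'_l|\le\Lambda$ for some set $J$ with $|J|\le s/C^3$. With probability at least $1-1/p$, the estimate (3) satisfies*

$$|\tilde x_i-x_i|\le K\frac{C^2}s\big(\Lambda+\kappa\|x\|_1\big)+K\kappa x_i\quad\text{for all }i.$$

*Proof.* Put $q:=C^2/s$ and $h:=x-x'$, and fix $i$. Given $B_{ji}=1$,

$$y'_j-B^jx'-h_i=\sum_{l\in J,\ l\ne i}B_{jl}h_l+\sum_{l\notin J,\ l\ne i}B_{jl}h_l+(B^jx)(e^{\kappa w_j}-1).$$

The first sum is non-zero with probability at most $q|J|\le1/C\le1/8$. By (P4), the absolute values of the other two terms have total mean at most $q\Lambda+K\kappa(x_i+q\|x\|_1)$. Call the row *accurate* if the left side is at most eight times this bound in absolute value. By Markov's inequality, a row containing $i$ is accurate with probability at least $3/4$.

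Let $Y_j=-1$ if row $j$ contains $i$ and is accurate, let $Y_j=1$ if it contains $i$ and is inaccurate, and let $Y_j=0$ otherwise. The claim for $i$ holds whenever $\sum_jY_j<0$. The $Y_j$ are independent, and

$$\mathbb E\,3^{Y_j/2}\le1-q\big(1-\tfrac{\sqrt3}2\big)\le e^{-q/8}.$$

Hence $\mathbb P(\sum_jY_j\ge0)\le e^{-qn_2/8}\le p^{-2}$. A union bound over $i$ finishes the proof. ∎

### S3.4. Combining the two steps

If $x=0$, the estimator returns $0$. Otherwise, condition on the main block and its noise. On the event of Lemma S4, the vector $x-x'$ has at most $2s$ non-zero entries, so Lemma S5 applies with $\Lambda=4C^2\varepsilon\|x\|_1$. Since $\kappa\le\varepsilon$, it gives

$$|\tilde x_i-x_i|\le e_0+K\kappa x_i\quad\text{for all }i,\qquad e_0:=KC^4\varepsilon\|x\|_1/s.$$

Suppose that an index $i\in\operatorname{supp}x$ is not among the $s$ retained indices. Then some retained index $l$ has $x_l=0$, so $\tilde x_i\le\tilde x_l\le e_0$. As $K\kappa\le1/2$, this gives $x_i\le4e_0$. Consequently, $|\hat x_i-x_i|\le4e_0+K\kappa x_i$ for all $i$.

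Now build the scheme for the target $\varepsilon/C^5$. By (P1), assumption A2 still holds. By (P2), the new value of $C$ lies in $[C-5\ln C,\,C]$. Hence $N$ changes by a factor $1+o(1)$, and $e_0$ becomes $o(\varepsilon\|x\|_1/s)$. This proves (5). Also $n_2=o(s\ln(p/s)/C)$ by A1, so the total number of pools is at most $(1+\delta)N$.

Finally, $\hat x-x$ has at most $2s$ non-zero entries, and $\|x\|_1\le\sqrt s\|x\|_2$. Thus (5) gives

$$\|\hat x-x\|_2\le(\varepsilon/\sqrt2+K\kappa)\|x\|_2\le\varepsilon\|x\|_2.\qquad∎$$

## S4. Proofs of Propositions 3 and 4

### S4.1. Proof of Proposition 3

The impossibility statement is Proposition 1. For the construction, note that A4 gives $N=(1+o(1))s\ln(p/s)/C$. It remains to gain the factor $1-\varepsilon^2$.

Fix a small $\nu>0$. If $\varepsilon^2\le2\nu$, Proposition 2 with $\delta=\nu$ already uses at most $(1+O(\nu))n_*$ pools. Otherwise, let $U$ be a random set containing each index independently with probability $\varepsilon^2-\nu$. We estimate $x$ separately on $U^c$ and on $U$. Both estimates will vanish if $x=0$, so for the analysis we normalize $\|x\|_2=1$.

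*Outside $U$.* By Chebyshev's inequality, with probability $1-o(1)$ the restriction $x_{U^c}$ has at most $s':=\lceil(1-\varepsilon^2+2\nu)s\rceil$ non-zero entries. Apply Proposition 2 with sparsity $s'$, target $\nu$ and $\delta=\nu$, setting the columns in $U$ to zero. By (P2), the value of $C$ changes by $O(1)$. This uses at most

$$(1+\nu)\,(1-\varepsilon^2+2\nu+o(1))\,\frac{s\ln(p/s)}C$$

pools, and the squared error on $U^c$ is at most $\nu^2$ with probability $1-o(1)$.

*Inside $U$.* Add an independent block $B$ on all samples, at a cost of $o(n_*)$ pools. Lemma S5 with $x'=0$, $J=\emptyset$ and $\Lambda=\|x\|_1\le\sqrt s$ gives

$$|\tilde x_i-x_i|\le KC^2s^{-1/2}+K\kappa x_i\le\Delta:=KC^2s^{-1/2}+K\kappa.$$

Retain the $m:=\lceil\sqrt s\rceil$ largest values $\tilde x_i$ with $i\in U$, or all of them if $|U|\le m$. Estimate the other loads in $U$ by zero.

The $\ell_2$ error on the retained indices is at most $KC^2\sqrt{m/s}+K\kappa$, which is $o(1)$ by (P1). If any index is dropped, then $m$ indices are retained, and one of them has load at most $m^{-1/2}$. Every dropped index therefore has $x_i\le t:=m^{-1/2}+2\Delta=o(1)$.

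The squared error on the dropped indices is thus at most $\sum_{i\in U}x_i^2\mathbf 1\{x_i\le t\}$. This sum has mean at most $\varepsilon^2-\nu$ and variance at most $t^2$.

With probability $1-o(1)$, the total squared error is at most $\nu^2+\varepsilon^2-\nu+o(1)<\varepsilon^2$. Choosing $\nu$ small in terms of $\delta$ and $\varepsilon_0$ gives at most $(1+\delta)n_*$ pools.

The special cases follow from (4).

- In (a), $C=\frac12\min\{G,\ln s\}$.
- In (b), $b=2^{-r}G$ and $u_k=2^{k-1}b$, so $C=(1-2^{-r})G$.
- In (c), evaluating (4) at $G/(r+1)$ gives $C\ge rG/(r+1)$. The bound $u_k\le b+\frac12\ln D$ gives $C\le rG/(r+1)+O(1)$. ∎

### S4.2. Proof of Proposition 4

Use the random vector $x$ of Section S2. Fix a non-zero row $a$, and let $Z:=\langle a,x\rangle$. Let $M$ be the number of indices with $a_ix_i>0$. This is a binomial variable; write $\ell$ for its mean and $\ell':=\ell/\mathbb P(M\ge1)$ for its mean given $M\ge1$.

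We claim that $\mathbb E[\ell'/M\mid M\ge1]\le8$. If $\ell\le1$, then $\ell'\le\ell/(1-e^{-\ell})\le2$. If $\ell>1$, then $\mathbb P(M\ge1)\ge1/2$, and the claim follows from $1/M\le2/(M+1)$ and $\mathbb E[1/(M+1)]\le1/\ell$. Applying $\ln^2z\le z+1/z$ to $z=M/\ell'$ now gives $\operatorname{Var}(\ln M\mid M\ge1)\le9$.

The non-zero loads lie in $[\varepsilon,2]$. On $\{M\ge1\}$, the variable $\ln(Z/M)$ therefore lies in a fixed interval of length $\ln(2D/\varepsilon)$. Revealing whether $M=0$ and applying (F2), we obtain

$$I(\zeta;y\mid\xi)\le I(Z;y)\le\ln2+\frac12\ln\Big(1+\frac{18+2\ln^2(2D/\varepsilon)}{\kappa^2}\Big)=(1+o(1))G.$$

The last step uses that $\varepsilon$ is fixed and $\ln\ln(2D)=o(G)$. Lemma S2, followed by $\alpha\downarrow0$, gives the lower bound. The matching construction is Proposition 3(c) with $D=2$ and a sufficiently large fixed $r$. ∎
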